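# Top-$K$ Ranking from $M$-wise Data under an Unknown Lipschitz Model: A Birthday Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study top-$K$ rank aggregation when random groups of $M$ items are each ranked $L$ times and the comparison model is unknown. We assume only that the rankings are restrictions of independent draws of a random ordering whose pairwise winning probabilities are bi-Lipschitz in latent scores. Let $n$ be the number of items, $\Delta$ the score gap at rank $K$, and $d$ the expected number of groups containing an item. For large $n$, every $2\le M\le n/2$ and all $K,L,\Delta$, we show that the least degree allowing error probability $1/n$ is, up to constants depending on the Lipschitz bound,
$$d^\star=k+\frac{\sqrt{kr}}{M},\qquad k=\Big(1+\frac1{L\Delta^2}\Big)\log n,\qquad r=\min\Big\{n,\frac1\Delta,\sqrt L\Big\}.$$
The first term is already necessary in the Plackett-Luce (PL) model. The second is the cost of not knowing the model. Thus the optimal PL sample size $n\log n/(M\Delta^2)$ is attainable without the PL assumption in a wide range of designs, which we characterize, while outside that range repeated rankings cannot replace new groups. For pairwise data, the dense regime $d\gtrsim\sqrt{n\log n}$ is necessary and sufficient for repetition to resolve arbitrarily small gaps. A matching algorithm attains the threshold in expected polynomial time.

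## 1 Introduction

Rank aggregation combines partial orderings, produced by reviewers, crowd workers or games, into a judgment about a whole collection. Often only the best $K$ items matter. Whoever collects the data must decide how many items to put in a group, how many groups to form, and how often to rank each group.

Jang, Kim, Suh and Oh [1] studied the design in which each $M$-set becomes a group with probability $p$ and is ranked $L$ times. They asked for the admissible region of $(p,L)$. In the PL model they showed that order $n\log n/(M\Delta^2)$ rankings are necessary, and sufficient when the hypergraph is dense. Their experiments point to a further question. Counting wins, which needs no model, failed even for large $L$. Their spectral method succeeded, but its guarantee needs the PL model, which their game data need not follow. What is the admissible region when the model is unknown?

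The difficulty is that two items meet different opponents. Repetition removes the noise in the outcomes but leaves the luck of the schedule. A known model tells us how to correct for that luck. Without one, the correction must come from the data.

**Main contributions.** We determine the admissible region, up to constants and at error probability $1/n$, for the class of all random orderings with bi-Lipschitz winning probabilities. The class contains the PL and Thurstone models with bounded scores, and it allows dependent noise. The result covers all $2\le M\le n/2$ and has no density assumption.

The threshold has a simple reading. Divide the items into $r$ classes of similar strength. To order two items, we need $k$ occasions on which they meet opponents of the same class. Each has about $Md$ opponents, so the birthday calculation asks for $(Md)^2/r\gtrsim k$. We prove that the classes can be learned from the same data at constant-factor cost, and that no scheme can avoid this requirement.

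**Related work.** For pairwise PL data, Chen and Suh [2] found the minimax sample size. Chen, Fan, Ma and Wang [3] showed that the spectral method attains it down to logarithmic degree, and Chen, Gao and Zhang [4] found sharp constants. Later work treats multiway choices [5], general graphs [6] and other known links [7]. All these results use the model.

Without a parametric model, Shah and Wainwright [8] proved that counting is minimax optimal when pairs are sampled afresh in each round; see also [9] for choice data. In the present design their guarantee requires $d\gtrsim\Delta^{-2}\log n$ and gains nothing from repeats. For pairwise data in our class, we obtain the same sample size at degree $\Delta^{-2/3}$, and recovery at degree $\Delta^{-1/2}$, up to logarithms. The guarantees in [10, 11] assume that all pairs are compared or all items are ranked. Heckel et al. [12] showed that parametric assumptions save at most logarithmic factors in active ranking with probabilities bounded away from $0$ and $1$. In our passive design the saving can be polynomial.

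Several of our tools have precedents. Close pairs of *observed* covariates are used in random-design regression [13, 14], and the lower bound in [13] also uses a design with gaps. Common neighbors are used for matrix completion in [15]. Refining a ranking in stages appears in [16]. One of our recursions is in the spirit of leave-one-out analysis [3] and self-avoiding trees [17].

## 2 Problem Formulation

**Notation.** Throughout, $2\le M\le n/2$, $1\le K<n$, $L\ge1$ and $0<\Delta\le1$. We write $m=M-1$.

**Comparison model and assumptions.** A model consists of scores $\theta\in[0,1]^n$ and a law $\mu$ on orderings of $[n]$. Let $P_{ij}=\mu(i\succ j)$ and $P_{ii}=1/2$.

*Preference scores.* For $b\ge1$, the model is *$b$-regular* if, for all $j$ and all $\theta_i\ge\theta_{i'}$,
$$\frac{\theta_i-\theta_{i'}}b\le P_{ij}-P_{i'j}\le b(\theta_i-\theta_{i'}).\tag{1}$$
The PL model with $\theta_i=w_i/w_{\max}$ is regular with $b=4w_{\max}/w_{\min}$, and its score gap is then the separation measure of [1]. A *link model* has $P_{ij}=F(\theta_i-\theta_j)$. It is $b$-regular if the slopes of $F$ on $[-1,1]$ lie in $[1/b,b]$. Sorting the scores after adding i.i.d. noise with any bounded positive density gives such a model for some $b$. Mixtures of $b$-regular models with common scores are $b$-regular.

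*$M$-wise comparisons.* Each $M$-set is an edge independently with probability $p$. On each edge we observe the restrictions of $L$ draws from $\mu$, all draws being independent. The expected degree is $d=p\binom{n-1}{m}$, and the expected sample size is $ndL/M$.

**Performance metric and goal.** Let $\Omega(b,\Delta)$ consist of the $b$-regular models whose $K$-th and $(K+1)$-th largest scores differ by at least $\Delta$. A scheme may know $b,\Delta,K$ and $p$, but not $\mu$ or $\theta$. Let $P_e$ be the probability that it fails to return the top-$K$ set. We call $(p,L)$ *admissible* if some scheme has $P_e\le1/n$ throughout $\Omega(b,\Delta)$.

## 3 Main Results

Put
$$s=1+\frac1{L\Delta^2},\qquad k=s\log n,\qquad r=\min\Big\{n,\frac1\Delta,\sqrt L\Big\},\qquad d^\star=k+\frac{\sqrt{kr}}M .$$
We begin with the necessary condition.

**Theorem 1.** *There are absolute constants $c_0,c_1>0$ with the following property. If $1\le\lambda\le\log n$ and*
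$$d\le c_0\Big(s\lambda+\frac{\sqrt{s\lambda r}}M\Big),$$
*then every scheme has $P_e\ge c_1e^{-\lambda/2}$ on some link model in $\Omega(8,\Delta)$. In particular, $d\le c_0d^\star$ forces $P_e\ge c_1n^{-1/2}$.*

The sufficient condition matches it.

**Theorem 2.** *For each $b\ge1$ there are $C_b$ and $n_b$ such that, if $n\ge n_b$ and $d\ge C_bd^\star$, then Algorithm 1 has $P_e\le n^{-5}$ on every model in $\Omega(b,\Delta)$. Its expected running time is polynomial in $n$, $d$ and $L$.*

Hence, for fixed $b\ge8$ and large $n$, the boundary of the admissible region is $d\asymp d^\star$. Taking $\lambda=1$ shows that asking only for $P_e\to0$ moves the boundary by at most a logarithmic factor.

### 3.1 Algorithm description

Give every edge an independent uniform label in $[0,1]$. Let $\varphi_\tau$ denote clipping to $[-\tau,\tau]$. The basic step compares two items through similar opponents.

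**Subroutine Match$(i,i')$.** The inputs are sets $S\subseteq V\subseteq[n]\setminus\{i,i'\}$, a reflexive symmetric relation $\approx$ on $S$, a precision $\varepsilon$, a block of $L'$ of the $L$ repeats, and an integer $h$. Put $\tau=4\max\{b\varepsilon,1/\sqrt{L'}\}$.

1. Let $U$ be the set of edges $A\cup\{i\}$ and $A\cup\{i'\}$ with $A\subseteq V$. Call $i$ or $i'$, respectively, the *owner* of the edge.
2. Distinct $e,e'\in U$ are *compatible* if there are *witnesses* $j\in e\cap S$ and $j'\in e'\cap S$ with $j\approx j'$. Build a maximal collection of disjoint compatible pairs greedily, in label order, choosing witnesses by item index. Owners are ignored in this step. Keep the first $h$ pairs, and return $0$ if there are fewer.
3. For a kept pair, let $y$ be the fraction of the block's rankings of $e$ in which its owner beats $j$. Define $y'$ likewise from $e'$ and $j'$. Put $Z=\varphi_\tau(y-y')$ if the owners are $(i,i')$, $Z=\varphi_\tau(y'-y)$ if they are $(i',i)$, and $Z=0$ otherwise.
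4. Return the average $\bar Z$ of the $h$ values.

**Algorithm 1.** Let $h_0=\lceil C'\log n\rceil$ and $h_1=\lceil C'k\rceil$, where $C'$ depends only on $b$. For each pair $\{i,i'\}$, make a *final call* of Match with $h=h_1$, as specified below. Declare $i$ the winner if $\bar Z>0$, and $i'$ otherwise. Output the $K$ items with the most wins.

If $r=n$, the final call uses $S=V=[n]\setminus\{i,i'\}$, the equality relation, $\varepsilon=0$ and all repeats.

If $r<n$, let $T=\lfloor\log_2r\rfloor$. Split the repeats into blocks $t=0,\dots,T-1$ of sizes $4^t$ and a last block. Since $4^T\le L$, the last block has at least $L/2$ repeats. Let $\approx_0$ relate all items. For distinct $j,j'$, run Match$(j,j')$ with $\approx_t$, $\varepsilon=2^{-t}$, block $t$ and $h=h_0$, and set
$$j\approx_{t+1}j'\iff|\bar Z|\le\frac{2^{-t}}{32b}.\tag{2}$$
The final call uses $\approx_T$, $\varepsilon=2^{-T}$ and the last block. The sets $S,V$ are chosen in one of two ways.

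* *Pools, if $md\ge\log^3n$.* Fix disjoint $S_0,\dots,S_T\subseteq[n]\setminus\{i,i'\}$ with
$$|S_t|=\Big\lfloor\frac n8\Big(\frac1{T+1}+2^{(t-T)/2}\Big)\Big\rfloor.$$
The relation $\approx_t$ is computed on $S_t$. A call using it takes $S=S_t$, and $V$ is the complement of the two items being compared.
* *Deletion, if $md<\log^3n$.* Relations are evaluated recursively, on demand. Each call takes $S=V=[n]\setminus X$, where $X$ consists of the items compared in that call and in all its ancestors.

### 3.2 Proof outline

We prove the following statement, which implies Theorem 2.

**Theorem 3.** *If $n\ge n_b$ and $d\ge C_bd^\star$, then on every $b$-regular model, with probability at least $1-n^{-5}$, Algorithm 1 declares $i$ the winner against $i'$ whenever $\theta_i-\theta_{i'}\ge\Delta$.*

Indeed, on this event every top item has at least $n-K$ wins, and every other item has at most $n-K-1$.

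Because Match pairs the edges without looking at owners, the difference between matched opponents enters with a random sign. Averaging therefore turns precision $\varepsilon$ into precision $\varepsilon/2$. Pools and deletion preserve this symmetry while reusing one hypergraph at all levels, which avoids an extra logarithmic factor.

For Theorem 1, we put the scores on a Cantor-like set and perturb the link randomly at every scale. The perturbation can imitate an exchange of the two boundary items, except where their opponents nearly coincide.

### 3.3 Discussion

*When the model is free.* We have $d^\star\asymp k$ exactly when $r\lesssim kM^2$. This always holds if $M^2\log n\gtrsim\min\{n,1/\Delta\}$. For $L\le\Delta^{-2}$, the optimal sample size is of order
$$\frac{n\log n}{M\Delta^2}+\frac{n\sqrt{Lr\log n}}{M^2\Delta}.$$
The first term is the PL limit of [1]. The cost of not knowing the model falls faster, as $1/M^2$.

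*Groups versus repeats.* For bounded $M$ and $\Delta\ge1/n$, ignoring logarithms, there are three regimes.

| Repeats | Critical degree |
|---|---|
| $L\lesssim\Delta^{-4/3}$ | $L^{-1}\Delta^{-2}$ |
| $\Delta^{-4/3}\lesssim L\lesssim\Delta^{-2}$ | $L^{-1/4}\Delta^{-1}$ |
| $L\gtrsim\Delta^{-2}$ | $\Delta^{-1/2}$ |

*Dense regimes.* For $M\ge3$, the density assumption of [1] gives $d\gg n$. Since $d^\star\lesssim k+n$, their sample size then suffices for every regular model. For $M=2$ and $L\ge\Delta^{-2}\ge n^2$, our threshold is $p\asymp\sqrt{\log n/n}$, which is their density assumption. It can be removed when the link is logistic [3], but not when the link is unknown.

*Smoother links.* No finite amount of smoothness removes the birthday term.

**Proposition 1.** *Fix an integer $q\ge2$. Theorem 1 holds for links whose first $q$ derivatives are bounded by $1$, with $r$ replaced by $\min\{n,\Delta^{-1/q},L^{1/(2q)}\}$ and with constants depending on $q$.*

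We do not claim that Proposition 1 is tight. Our hard instances are also not built from i.i.d. noise, so the threshold for that subclass may be lower than $d^\star$.

## 4 Conclusion

For unknown bi-Lipschitz models, the degree needed for top-$K$ ranking is, up to constants, the PL requirement $k$ plus a birthday term $\sqrt{kr}/M$. The exact thresholds for smoother links and for unknown i.i.d. noise are not determined here.

---

# Supplementary Material

## Organization of Proofs

Section A proves Theorem 3, and hence Theorem 2. Section B proves Theorem 1 and Proposition 1. We use the following standard facts [18, 19].

* *Chernoff.* A binomial variable with mean $u$ is below $u/2$ with probability at most $e^{-u/8}$.
* *McDiarmid.* A function of independent variables with bounded differences $c_l$ deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/\sum c_l^2)$.
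* *Harris.* Under a product measure, decreasing events are positively correlated, and conditioning on one cannot raise the mean of an increasing function.
* *Le Cam.* The affinity $\rho(P,Q)=\int\sqrt{dP\,dQ}$ is multiplicative over products, does not decrease under marginalization, and is at least $e^{-\mathrm{KL}(P\|Q)/2}$. Every test errs with probability at least $\rho^2/4$ under $P$ or under $Q$.

## A Proof of Theorems 2 and 3

**Outline:** Lemma 1 supplies the pairs, and Lemma 2 bounds the mean of a clipped difference. Lemma 3 combines them for one call of Match. We then apply Lemma 3 at every level.

### A.1 Finding pairs

**Lemma 1.** *Let $S\subseteq V$, $|S|=\alpha|V|$, be partitioned into at most $R$ bins. Let $\mathcal N,\mathcal N'$ be independent families, each containing every $m$-subset of $V$ independently with probability $p$. Put $\nu=p\binom{|V|}m$ and $z=\alpha m$. Suppose that, for an integer $h\ge1$,*
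$$\min\{\nu,\ z\nu,\ (z\nu)^2/R\}\ge4000h.\tag{3}$$
*Then, with probability at least $1-2e^{-h/4}$, the disjoint union of $\mathcal N$ and $\mathcal N'$ contains $h$ disjoint pairs such that the two sets in each pair meet a common bin.*

**Proof:** The *mass* of a subset of $V$ is its size divided by $|V|$. Let $\pi(A)$ be the total mass of the bins met by $A$.

A uniform $m$-set can be generated so as to contain $m$ independent uniform draws from $V$. Bins of mass below $\alpha/(4R)$ have total mass at most $\alpha/4$. So, while the bins already met have mass at most $\alpha/4$, the next draw meets a new bin of mass at least $\alpha/(4R)$ with probability at least $\alpha/2$. Thus $\pi(A)$ stochastically dominates $\min\{\alpha/4,B\alpha/(4R)\}$, where $B\sim\mathrm{Bin}(m,\alpha/2)$.

The Paley-Zygmund inequality gives $\mathbb P(B\ge z/4)\ge\frac{z}{4(2+z)}\ge\min\{1,z\}/12$. On this event $B\ge1$ as well. Hence at least a fraction $\min\{1,z\}/12$ of all $m$-sets are *wide*, meaning that
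$$\pi(A)\ge w:=\frac\alpha{16}\min\Big\{1,\frac{\max\{1,z\}}R\Big\}.$$

Put $\nu'=\nu\min\{1,z\}\ge4000h$. Except with probability $e^{-\nu'/96}\le e^{-h/4}$, the family $\mathcal N$ has at least $\nu'/24$ wide sets. Fix such an $\mathcal N$, and take a maximal collection of disjoint pairs of wide sets meeting a common bin. If it has $h$ pairs, we are done.

Otherwise, no two unpaired wide sets meet a common bin. Even after any $h$ of them are removed, at least $\nu'/48$ remain, and their bins have mass at least $x=w\nu'/48$. The fraction of $m$-sets meeting these bins is at least
$$1-e^{-mx}\ge\beta:=\tfrac12\min\{1,mx\},\qquad\text{where }mx=\frac{z\nu}{768}\min\Big\{1,\frac zR\Big\}.$$
By (3), $\beta\nu\ge2h$.

Now expose $\mathcal N'$ one set at a time. Choose an unexamined $m$-set that meets a bin of a remaining wide set. If it belongs to $\mathcal N'$, pair the two and remove the wide set. Unless $h$ pairs are found first, this can continue for $\lceil\beta\binom{|V|}m\rceil$ steps, each succeeding independently with probability $p$. By Chernoff's bound, it yields fewer than $h$ pairs with probability at most $e^{-h/4}$. ∎

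### A.2 One call of Match

Let $B_x\sim\mathrm{Bin}(L',x)$ and $B'_y\sim\mathrm{Bin}(L',y)$ be independent, and put $\Phi(x,y)=\mathbb E\,\varphi_\tau((B_x-B'_y)/L')$. Then $\Phi(y,x)=-\Phi(x,y)$.

**Lemma 2.** *We have $0\le\partial_x\Phi\le1$. If $\tau\ge4/\sqrt{L'}$ and $|x-y|\le\tau/2$, then $\partial_x\Phi(x,y)\ge1/2$.*

**Proof:** Let $B^-$ count the first $L'-1$ trials of $B_x$, and let $D=(B^--B'_y)/L'$. Then
$$\partial_x\Phi=L'\,\mathbb E[\varphi_\tau(D+1/L')-\varphi_\tau(D)]\in[0,1].$$
The variable $(B_x-B'_y)/L'$ lies in $[D,D+1/L']$, has mean $x-y$, and has variance at most $1/(2L')$. By Chebyshev's inequality, it is within $\tau/4$ of its mean with probability at least $1/2$. On that event, since $1/L'\le\tau/4$, the whole interval lies in $[-\tau,\tau]$ and the increment equals $1/L'$. ∎

Given bins and a precision $\varepsilon$, call $\approx$ *faithful* at $\{j,j'\}$ if
$$j,j'\text{ share a bin}\ \Longrightarrow\ j\approx j'\ \Longrightarrow\ |\theta_j-\theta_{j'}|\le\varepsilon.$$

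**Lemma 3.** *Consider a call Match$(i,i')$ with deterministic $S,V$ and bins that satisfy (3) with $2h$ in place of $h$. Suppose that $\approx$ is determined by the labelled sets $e\setminus\{i,i'\}$, as $e$ ranges over the edges, and by the rankings of these sets in repeats outside the block. Let $g=\theta_i-\theta_{i'}\ge0$ and $x>0$. Outside an event of probability $2e^{-h/2}+2e^{-hx^2/(10\tau^2)}$, either $\approx$ is unfaithful at two items of $S$ occurring in edges of $U$, or*
$$\frac18\min\Big\{\frac gb,\frac\tau4\Big\}-x\le\bar Z\le bg+x.\tag{4}$$

**Proof:** Apply Lemma 1 to the edges of $U$ owned by $i$ and those owned by $i'$. Except with probability $2e^{-h/2}$, there are $2h$ disjoint pairs meeting common bins. Faithfulness makes them compatible. A maximal matching has at least half the maximum size, so Match finds $h$ pairs, and the scores of their witnesses differ by at most $\varepsilon$.

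To analyze $\bar Z$, attach to every $M$-set an i.i.d. package consisting of a presence bit, a label and $L$ full orderings drawn from $\mu$. For each $m$-set $A\subseteq V$, toss a fair coin and, on heads, exchange the packages of $A\cup\{i\}$ and $A\cup\{i'\}$. This preserves the law of the data.

Condition on the packages before the exchanges, except for their orderings in the current block. By hypothesis, the relation $\approx$, the labels of the kept pairs and their witnesses are now fixed, whatever the coins show. Suppose that there are $h$ pairs, all with $|\theta_j-\theta_{j'}|\le\varepsilon$.

The two owners in a pair are independent and uniform, unless the edges have the same $A$, in which case they are opposite and uniform. So, for some $\kappa\in\{1/4,1/2\}$,
$$\mathbb EZ=\kappa\big[\Phi(P_{ij},P_{i'j'})-\Phi(P_{i'j},P_{i'j'})\big]+\kappa\big[\Phi(P_{ij'},P_{i'j})-\Phi(P_{i'j'},P_{i'j})\big].$$
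Here the two subtracted terms sum to zero by antisymmetry. By (1) and Lemma 2, each bracket lies in $[0,bg]$. Also
$$|P_{i'j}-P_{i'j'}|=|P_{ji'}-P_{j'i'}|\le b\varepsilon\le\tau/4.$$
Integrating $\partial_x\Phi$ upward from $P_{i'j}$ shows that the first bracket is at least $\frac12\min\{g/b,\tau/4\}$. Hence $\frac18\min\{g/b,\tau/4\}\le\mathbb E\bar Z\le bg$.

Each coin affects at most two terms, and each term involves at most two coins. The block orderings of a pair affect only its own term. The squared bounded differences of $h\bar Z$ therefore sum to at most $16\tau^2h+4\tau^2h$. McDiarmid's inequality gives (4). ∎

Exchanging $i$ and $i'$ changes only the sign of $\bar Z$, so the assumption $g\ge0$ loses nothing.

### A.3 The levels

At level $t$, group the items by score into intervals of length $2^{-t}/(32b^2)$. This gives $R_t\le33b^22^t$ bins, which are used only in the analysis. The relation $\approx_0$ is faithful with precision $1$.

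*Intermediate calls.* Here $\varepsilon=2^{-t}$ and $\tau=4b\varepsilon$. Take $x=\varepsilon/(100b)$ in (4).

* If $g>\varepsilon/2$, then $\bar Z\ge\varepsilon/(16b)-x>\varepsilon/(32b)$.
* If the two items share a bin of level $t+1$, then $g\le\varepsilon/(64b^2)$ and $|\bar Z|\le\varepsilon/(64b)+x<\varepsilon/(32b)$.

So (2) and (4) make $\approx_{t+1}$ faithful at this pair, with precision $2^{-t-1}$. Note that $x/\tau=1/(400b^2)$.

*Final calls.* If $r<n$, then $\varepsilon\le2/r=2\max\{\Delta,L^{-1/2}\}$. If $r=n$, then $\varepsilon=0$, and equality is faithful for singleton bins. In both cases there are at most $33b^2r$ bins, and $\tau\le8b\max\{\Delta,L^{-1/2}\}$. Take $x=\frac1{16}\min\{\Delta/b,\tau/4\}$. Then (4) gives $\bar Z>0$ whenever $g\ge\Delta$, and
$$\frac{x^2}{\tau^2}\ge\frac{\min\{1,L\Delta^2\}}{(128b^2)^2}\ge\frac1{(128b^2)^2s}.$$

We can therefore fix $C'=C'(b)$ so that the exceptional probability in Lemma 3 is at most $n^{-10}$ for both kinds of call. It remains to check the lemma's hypotheses and add up the failures. The assumption $d\ge C_bd^\star$ gives
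$$d\ge C_bk,\qquad(md)^2\ge C_b^2kr/4.\tag{5}$$
We take $C_b$ large in terms of $b$ and $C'$, and then $n$ large. When $|V|=n-2$, we have $\nu=d(n-M)/(n-1)\ge d/2$.

*The case $r=n$.* Here $z=m$, so (5) gives (3) with $2h_1$ in place of $h$. The relation is deterministic, and a union bound over pairs finishes the proof.

*Pools.* By induction, $\approx_t$ is determined by the labelled intersections of the edges with $S_0\cup\dots\cup S_t$, and by their rankings in blocks before $t$. A call using $\approx_t$ compares two items outside these pools and uses a new block. So Lemma 3's hypothesis on $\approx$ holds. Moreover,
$$z\nu\ge\frac{md}{32}\Big(\frac1{T+1}+2^{(t-T)/2}\Big).$$
Since $md\ge\log^3n$ and $T\le\log_2n$, the first summand gives $z\nu\ge8000h_0$. By (5) and $2^T\le r$, the second gives
$$\frac{(z\nu)^2}{R_t}\ge\frac{C_b^2k}{4096\cdot33b^2}\ge8000h_1.$$
For $t=T$ it also gives $z\nu\ge d/32\ge8000h_1$. As $h_0\le h_1$, condition (3) holds with $2h$ in every call. There are at most $n^4$ calls. With probability at least $1-n^{-6}$ none is exceptional. By induction on $t$, all relations are then faithful, and all final calls with $g\ge\Delta$ are correct.

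*Deletion.* By (5), $r\le(md)^2<\log^6n$. Thus $T=O(\log\log n)$, $|X|\le2T+2$ and $m<\log^3n$. It follows that $\nu\ge d/2$ in every call. Since $z=m$, (5) again gives (3) with $2h$.

The relation used by a call reads only earlier blocks, and only edges disjoint from that call's set $X$. It therefore satisfies the hypothesis of Lemma 3, and it is independent of the call's edge set $U$. The call needs the relation at no more than $(m|U|)^2$ pairs, and
$$\mathbb E(m|U|)^2\le m^2(4d^2+2d)\le6\log^6n.$$
Let $f_t$ be the largest probability, over fixed pairs and fixed deleted sets allowed at that level, that $\approx_t$ is unfaithful at the pair. Then $f_0=0$, and independence gives
$$f_{t+1}\le n^{-10}+6f_t\log^6n.$$
The same bound applies to the final call, which thus fails with probability at most $(T+1)(6\log^6n)^Tn^{-10}=n^{-10+o(1)}$. A union bound over pairs proves Theorem 3.

Each call takes polynomial time. Under deletion, the same independence bounds the expected number of calls by $n^2(T+1)(6\log^6n)^T=n^{2+o(1)}$. This completes the proof of Theorem 2. ∎

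## B Proof of Theorem 1

**Outline:** Call items $K$ and $K+1$ *special*, and call an edge special if it contains one of them. Under hypothesis $H_\pm$, put $\sigma_K=\pm1$ and $\sigma_{K+1}=-\sigma_K$. The special item with positive sign will belong to the top $K$, and the other will not. We construct priors on link models in $\Omega(8,\Delta)$ for which the two laws of the data have affinity
$$\rho\ge e^{-3-\lambda/4}.\tag{6}$$
Le Cam's bound then proves the theorem, with $c_1=e^{-6}/4$.

A *coin ordering* with biases $u_i$ tosses an independent coin for each item, places heads above tails, and breaks ties uniformly. It has $\mathbb P(i\succ j)=\frac12+\frac{u_i-u_j}2$.

### B.1 The case $\sqrt{s\lambda r}/M\le100s\lambda$

Here $d\le101c_0s\lambda$. Give score $1$ to the items before $K$, score $0$ to those after $K+1$, and score $(1+\sigma_a\Delta)/2$ to each special item $a$. Use the coin ordering with $u_i=\frac14+\frac{\theta_i}2$, whose link is $\frac12+\frac x4$.

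If $L\Delta^2\le1$, reveal all coins of the items in the observed rankings. There are $2dL$ special coins on average, each contributing divergence at most $4\Delta^2/3$. So $\mathrm{KL}\le3dL\Delta^2\le6d/s$.

If $L\Delta^2>1$, then $d\le202c_0\lambda$ and $p\le d/(n-1)\le1/2$. There is no special edge with probability at least $e^{-4d}$, so $\rho\ge e^{-4d}$.

In both cases (6) holds for small $c_0$.

### B.2 The hard models in the remaining case

We may now assume
$$r\ge10^4M^2s\lambda,\qquad M^2d^2\le4c_0^2s\lambda r.\tag{7}$$
In particular $Md/n\le c_0$ and $p\le1/2$.

*Scores.* Choose $R=2^J\in(r/2000,r/1000]$ and put $\gamma_\ell=(3/2)^\ell/(20R)$. Then $\Delta\le1/r\le\gamma_0/50$.

Place $R$ *sites* on the line, starting at $0$, as the leaves of a complete binary tree. Leaves have height $0$. Consecutive sites whose lowest common ancestor has height $\ell+1$ are separated by $\gamma_\ell$. The total length is at most $\sum_\ell R2^{-\ell-1}\gamma_\ell\le0.1$. Place a second copy starting at $0.9$.

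Spread the items after $K+1$ evenly over the first copy and the items before $K$ evenly over the second. A site holds at most $2n/R$ items, and its position is their score. Give each special item the score $\theta_a=0.6+\sigma_a\Delta/2$. The gap at rank $K$ is $\Delta$. Let $\bar\theta$ agree with $\theta$, except that $\bar\theta_a=0.6$ for both special items.

*Perturbation.* Give every node $v$ an independent variable $\xi_v$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. For a site $x$ with ancestors $v_0=x,v_1,\dots,v_J$, put
$$\psi(x)=\frac1{12}\sum_{\ell=0}^J\gamma_\ell\,\xi_{v_\ell}.$$
Since $\sum_{u\le\ell}\gamma_u\le3\gamma_\ell$, we have $|\psi|\le1/80$. Two sites whose lowest common ancestor has height $\ell+1$ are at least $\gamma_\ell$ apart, and their values differ by at most $\gamma_\ell/2$. So $\psi$ extends to a $\frac12$-Lipschitz function on $[0,1]$ with $\psi(0.6)=0$ and $|\psi|\le1/80$.

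*Orderings.* Let $Q_a=\sigma_a\Delta+\psi$. Let $Y_a$ satisfy
$$\mathbb P(Y_a>x)=\tfrac34-\tfrac x2+Q_a(x)\qquad(0\le x\le1),$$
with its remaining mass at $-1$ and $2$. This is a valid law, and both atoms have mass at least $1/5$. Define $Y_0$ in the same way with $Q_a$ replaced by $0$. Draw an ordering as follows, breaking all ties uniformly.

* With probability $1/2$, use the coin ordering with biases $\bar\theta$.
* With probability $1/4$, choose a special item $a$ uniformly. Give it the value $Y_a$, give each other item $j$ the value $\bar\theta_j$, and sort by decreasing value.
* With probability $1/4$, do the same with $Y_0$ in place of $Y_a$, and sort by increasing value.

Given $a$, the average of the last two rules has $\mathbb P(a\succ j)=\frac12+\frac12Q_a(\bar\theta_j)$, and it orders every other pair with probability $\frac12$ each way. Consequently
$$P_{aj}=\frac12+\frac{\theta_a-\theta_j}4+\frac{\psi(\theta_j)}8$$
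when $a$ is special and $j$ is not. When both or neither of $i,j$ are special, $P_{ij}=\frac12+\frac{\theta_i-\theta_j}4$.

*The link.* We need an odd function $\Psi$ that vanishes on $[0,0.1]\cup[0.8,1]$ and satisfies $\Psi(0.6\pm\Delta/2-x)=\psi(x)$ at every site $x$. These prescribed values are $1$-Lipschitz, for two reasons.

* Sites at distance $u>0$ in one tree give arguments at least $u-\Delta\ge u/2$ apart.
* The absolute arguments from the two trees lie within $\Delta/2$ of $[0.5,0.6]$ and of $[0.3,0.4]$, respectively, while $|\psi|\le1/80$.

Interpolate linearly and set $F(x)=\frac12+\frac x4+\frac{\Psi(x)}8$. Then $P_{ij}=F(\theta_i-\theta_j)$ for all $i,j$, and $F$ has slopes in $[1/8,3/8]$. Every model in the prior is therefore a link model in $\Omega(8,\Delta)$.

*Laws on one edge.* The ranking of a nonspecial edge does not depend on $\sigma$ or $\xi$. If $a$ is the only special item of $e$, the law of its ranking depends on them only through $Q_a(\theta_j)$ for $j\in e\setminus\{a\}$. Changing the sign of $\sigma_a$ with $\psi$ fixed moves mass $2\Delta$ between the two atoms of $Y_a$. By the $\chi^2$ bound, this costs divergence at most $2\cdot5\cdot(2\Delta)^2=40\Delta^2$ per ranking.

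### B.3 Bound on the affinity

An edge *meets* a node if it contains an item at a site beneath that node. A node is *mixed* if at least two special edges meet it. A special edge is *crowded* if it meets a mixed leaf.

Let $W_\ell$ be the sum, over nodes of height $\ell$, of the number of unordered pairs of special edges meeting the node. There are at most $W_\ell$ mixed nodes of height $\ell$, and at most $2W_0$ crowded edges.

A nonspecial item lies in at most $2Md/n$ special edges on average. So a node of height $\ell$ meets at most $4\cdot2^\ell Md/R$ of them on average. There are $2R/2^\ell$ such nodes, and distinct edges are independent. By (7),
$$\mathbb EW_\ell\le16\cdot2^\ell M^2d^2/R\le Cc_0^2\,2^\ell s\lambda,\tag{8}$$
where $C$ denotes an absolute constant.

Fix a hypergraph in which no edge contains both special items. For each site of each uncrowded special edge $e$, take its highest unmixed ancestor, and call that node *private*. No other special edge meets it. Distinct private nodes have disjoint subtrees. They cover all sites of uncrowded special edges and no site of a crowded edge.

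Let $v$ be a private node of height $\ell$, and let $a$ be the special item in its edge. Put $t_v=24\sigma_a\Delta/\gamma_\ell$, using the signs of $H_+$. Put $t_v=0$ at all other nodes. Replacing $\xi$ by $\xi+t$ adds $2\sigma_a\Delta$ to $\psi$ on each uncrowded edge containing $a$, and leaves $\psi$ unchanged on crowded edges. Thus $(H_+,\xi)$ and $(H_-,\xi+t)$ give identical laws on all edges except the crowded ones. Each crowded edge has affinity at least $e^{-20L\Delta^2}$.

Next we bound the cost of shifting the prior. We have $|t_v|\le\frac12r\Delta(2/3)^\ell$ and $(r\Delta)^2\le\min\{1,L\Delta^2\}\le2/s$. Hence
$$|t_v|\le\tfrac12,\qquad2t_v^2\le(4/9)^\ell/s.\tag{9}$$
The square root of the density of $\xi_v$ has a derivative of squared $L^2$ norm $\pi^2/4$. The affinity between this density and its shift by $t_v$ is therefore at least $1-\pi^2t_v^2/8\ge e^{-2t_v^2}$.

A private node is either one of the two roots or a child of a mixed node. So there are at most $2W_{\ell+1}$ private nodes of height $\ell<J$.

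Let $E$ be the event that no edge contains both special items and, if $L\Delta^2>1$, that also $W_0=0$. Given a hypergraph in $E$, compare the law of $(\xi,\text{data})$ under $H_+$ with that of $(\xi-t,\text{data})$ under $H_-$, and then marginalize. The preceding bounds show that the two laws of the data have conditional affinity at least $e^{-\Gamma}$, where
$$\Gamma=2+\frac{80}s\sum_{\ell=0}^J(4/9)^\ell W_\ell.$$
The term $\ell=0$ pays for the crowded edges, which on $E$ occur only when $L\Delta^2\le1$, and then $L\Delta^2\le2/s$.

The event $E$ is decreasing and $\Gamma$ is increasing in the edge set. The hypergraph has the same law under both hypotheses. Jensen's and Harris's inequalities give
$$\rho\ge\mathbb P(E)\,e^{-\mathbb E[\Gamma\mid E]}\ge\mathbb P(E)\,e^{-\mathbb E\Gamma}.$$
Since $\sum_\ell(8/9)^\ell<\infty$, (8) gives $\mathbb E\Gamma\le2+Cc_0^2\lambda$.

Finally, $E$ forbids certain edges and certain pairs of edges. The expected number of forbidden edges is at most $Md/n\le c_0$. Pairs are forbidden only when $s<2$, and their expected number is then at most $Cc_0^2\lambda$ by (8). Harris's inequality and $1-u\ge e^{-2u}$ for $u\le1/2$ give $\mathbb P(E)\ge e^{-2c_0-2Cc_0^2\lambda}$. This proves (6) for small $c_0$. ∎

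### B.4 Proof of Proposition 1

Use the new value of $r$, and take $R$ to be a power of two in $(r/(2C_q),r/C_q]$ for a large constant $C_q$. Enlarge the constant $100$ in the case split accordingly. Section B.1 uses a linear link and needs no other change.

In the definition of $\psi$, replace $\gamma_\ell/12$ by $a_q\gamma_\ell^q$ for a small constant $a_q\le1/12$. The bounds on $\psi$ remain true.

For a node $v$ of height $\ell$, choose a smooth bump $\chi_v$ that equals $1$ within distance $\gamma_\ell/4$ of the convex hull of its sites, and vanishes beyond distance $\gamma_\ell/3$. We can take $|\chi_v^{(u)}|=O_q(\gamma_\ell^{-u})$ for $u\le q$. Every site outside $v$ is at least $\gamma_\ell$ from this hull, and $\gamma_{\ell+1}/4>\gamma_\ell/3$. So the regions on which different bumps vary are disjoint.

For small $a_q$, the function $f=\sum_va_q\gamma_{\ell(v)}^q\xi_v\chi_v$ therefore has its first $q$ derivatives bounded by $1$. It equals $\psi(x)$ within $\Delta/2$ of each site $x$. The function $\Psi(y)=f(0.6-y)-f(0.6+y)$ has the values required in Section B.2. Its two terms have disjoint supports, so it obeys the same derivative bounds.

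The shifts become $t_v=2\sigma_a\Delta/(a_q\gamma_\ell^q)$. Since $r^q\Delta\le\min\{1,\Delta\sqrt L\}$, they satisfy (9) when $C_q$ is large. The rest of Section B.3 applies with constants depending on $q$. ∎
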